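# A Sharp Sylvester–Gallai Bound for Functional Covariates and Its Consequences for Kernel Conditional Hazard Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Belkhir, Rabhi and Soltani expand the quadratic error of the kernel conditional hazard estimator at a curve $x$ by assuming that the rescaled covariates $(x-X)/r$, $r>0$, have densities with respect to one measure, and that these densities converge after normalisation. We determine how far this assumption can reach. Let $X$ take values in a separable Banach space and give no mass to finite-dimensional affine subspaces. At a curve $x$ drawn from the law of $X$, the fraction of the law that must be discarded before the densities exist is stochastically at least uniform on $[0,1]$. A Gaussian mixture attains this bound, which comes from a Sylvester–Gallai theorem for probability measures. If convergence is also required on a set of curves of probability $p$, then a fraction at least $p$ must be discarded at almost all of them, and this is sharp too. We then consider, for a known covariate law, models that are smooth of order $m$ along the lines through $x$, with no regularity across lines. Under the assumption we find the minimax rate, which improves with $m$. At almost every curve of an infinite-dimensional Gaussian covariate, the kernel rate is already minimax for every $m$. For the Gaussian mixture, high smoothness improves the rate at almost every curve.

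**Keywords:** Conditional hazard function, functional data, Gâteaux variation, minimax lower bound, quasi-invariant measure, small ball probability, Sylvester–Gallai theorem.

## 1 Introduction

In medicine and in reliability, the risk of failure often depends on a recorded curve. Kernel estimation of a hazard rate given such a covariate $X$ was introduced by Ferraty, Rabhi and Vieu [11]. Its accuracy at a curve $x$ is governed by the small ball probability

$$\phi_x(h)=\mathbb P(\|X-x\|<h). \tag{1}$$

Belkhir, Rabhi and Soltani [2] give the leading terms of the error: a bias of order $h_K+h_H^2$ and a variance of order $1/(nh_H\phi_x(h_K))$. They expand the model along each line through $x$ and integrate the expansion by means of their hypothesis (H1). This hypothesis asks that all the variables $(x-X)/r$ have densities with respect to one measure, and that these densities have a scaling limit. They regard it as mild, and state that diffusions satisfy its first half.

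Other authors control the same step differently. Ferraty *et al.* [10] assume that the mean response at distance $s$ from $x$ is differentiable in $s$. Birke and Greger [4] assume a second derivative and remove the first-order bias by combining bandwidths. Berlinet *et al.* [3] and Jirak *et al.* [13] use local polynomials under Fréchet smoothness, the latter with a condition on the radial density of a finite-dimensional projection. Minimax lower bounds for smoothness at most one are due to Mas [15] and to Chagny and Roche [6].

Two other lines of work are close to ours. Sudakov [17] and Feldman [9] showed that an infinite-dimensional space carries no probability that is quasi-invariant under all translations. Okazaki and Takahashi [16] proved that if the admissible translations have positive outer measure, they lie in countably many translates of a finite-dimensional subspace. In discrete geometry, Barak *et al.* [1] and Dvir *et al.* [8] studied finite sets in which each point is joined to a fraction $\delta$ of the set by lines containing a third point. Such sets have dimension $O(1/\delta)$.

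The objective of this paper is to find the limits of the results of [2], both in the curves they can cover and in the rate. For laws with no finite-dimensional part, we bound the mass that lies on non-ordinary lines through a random curve (Theorem 3.1). This limits how much of the law can satisfy the first half of (H1). Theorem 3.2 treats the whole hypothesis, and Theorem 3.3 shows that both bounds are attained. The same argument gives a sharp quantitative form of the theorems on translations (Corollary 3.2). To our knowledge these bounds are new. Theorem 3.4 shows how this geometry affects the minimax error for models that are smooth along lines.

Our main tool is a change of coordinates due to Tyler [19] and Forster [12]. Klartag [14] applied it to general high-dimensional measures, and Dvir and Hu [7] used a version of it for finite Sylvester–Gallai configurations. The additional step here is to compare the *lengths* of the transformed vectors, which orders the curves.

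## 2 General notations and conditions

Let $(\mathcal F,\|\cdot\|)$ be a real separable Banach space, with open balls $B(x,h)$. A separable semi-normed space is handled by completing its quotient by the null space. A *flat* is a finite-dimensional affine subspace. We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathcal F\times[0,1]$, and $P$ denotes the law of $X$.

A *part* of $P$ is a nonzero measure $Q\le P$. It describes the subsample obtained by keeping each observation with probability $(dQ/dP)(X_i)$. We write $Q_{x,r}$ for the image of $Q$ under $z\mapsto(x-z)/r$.

A Borel set $O\subset\mathcal F\setminus\{x\}$ is *ordinary for $x$* if there is a Borel set $G\supset O$ with $P(G)=1$ such that, for each $z\in O$, the line through $x$ and $z$ contains no point of $G$ other than $x$ and $z$. The mass on non-ordinary lines is

$$\rho(x)=1-\sup\{P(O):O\text{ is ordinary for }x\}. \tag{2}$$

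Let $f(z,y)$ and $F(z,y)$ be the conditional density and distribution function of $Y$ given $X=z$. Fix $y_0\in(0,1)$ and put $b_0=\min(y_0,1-y_0)$. The target is

$$h_Y^X(x,y_0)=\frac{f(x,y_0)}{1-F(x,y_0)}.$$

Given weights $\omega_i$ and a bandwidth $h_H\le b_0$, set

$$\widehat f=\frac1{h_H}\sum_{i=1}^n\omega_iH'\Big(\frac{y_0-Y_i}{h_H}\Big),\qquad \widehat F=\sum_{i=1}^n\omega_iH\Big(\frac{y_0-Y_i}{h_H}\Big). \tag{3}$$

We project $\widehat f$ onto $[1/2,2]$ and $1-\widehat F$ onto $[(1-y_0)/2,1]$, and denote the ratio of the two by $\widehat h$. The *kernel estimator* uses

$$\omega_i=\frac{K(\|x-X_i\|/h_K)}{\sum_jK(\|x-X_j\|/h_K)},\qquad \frac00=0 .$$

Apart from the projections, it is the estimator of [2].

For an integer $m\ge1$, let $\mathcal G_m(x)$ be the class of Borel conditional densities with $1/2\le f\le2$ and $|\partial_y^2f(x,\cdot)|\le1$ such that, for $\|v\|<1$ and all $y$,

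$$\Big|f(x+v,y)-f(x,y)-\sum_{l=1}^{m-1}D_l(v,y)\Big|\le\|v\|^m . \tag{4}$$

Here the $D_l$ are any functions with $D_l(tv,y)=t^lD_l(v,y)$ for $t\in\mathbb R$ and $|D_l(v,y)|\le\|v\|^l$. Thus (4) is a Taylor formula along each line through $x$, and the Gâteaux variation $D_1$ need not be additive in $v$. Summing a geometric series for $\|v\|\le1/2$, and using the bounds on $f$ otherwise, we get

$$|f(z,y)-f(x,y)|\le3\|z-x\|\qquad(z\in\mathcal F). \tag{5}$$

Finally, define

$$R_{n,m}(x)=\inf_{\widetilde h}\sup_{f\in\mathcal G_m(x)}\mathbb E\big(\widetilde h-h_Y^X(x,y_0)\big)^2,$$

$$\varepsilon_{n,m}(x)=\max\{\varepsilon\in(0,1]:n\varepsilon^{5/2}\phi_x(\varepsilon^{1/m})\le1\}.$$

The infimum is over all estimators, which may depend on $P$. The maximum exists because $\phi_x$ is left continuous. Balancing the bias and variance of [2] gives the rate $\varepsilon_{n,1}^2$.

## 3 Asymptotic properties

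Each statement specifies which of the following hypotheses it uses.

**(H0)** $P(V)=0$ for every flat $V$.

**(H1)** For a part $Q$ and a point $x$:

- **(a)** There is a $\sigma$-finite measure $\mu$ such that $Q_{x,r}\ll\mu$ for all $r>0$.
- **(b)** The densities $w(r,x,\cdot)=dQ_{x,r}/d\mu$ are positive on $B(0,1)$. As $r\to0$, $w(r,x,\cdot)/\phi(r)\to g(x,\cdot)$ on $B(0,1)$, pointwise and in $L^1(\mu)$. Here $\phi$ is positive and nondecreasing, and $0<\int_{B(0,1)}g\,d\mu<\infty$.

**(H2)** Every Borel affine subspace of $\mathcal F$ has $P$-measure $0$ or $1$.

**(H3)** $K$ lies between two positive constants on $[0,1)$ and vanishes elsewhere. $H$ is the distribution function of a bounded symmetric density $H'$ supported on $[-1,1]$.

### 3.1 Remarks on the assumptions

**Remark 3.1.** For $Q=P$, (H1) is the hypothesis of [2]. There the limit is stated pointwise and then integrated over $B(0,1)$, which by Scheffé's lemma amounts to convergence in $L^1$. We allow both $Q$ and $\mu$ to depend on $x$. Note that (H1a) passes from $Q$ to every part $Q'\ll Q$.

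**Remark 3.2.** A Gaussian law whose covariance has infinite rank satisfies (H0) and (H2), by the zero–one law for measurable affine subspaces [5, Section 2.5]. Both properties pass to absolutely continuous laws. By Girsanov's theorem they therefore hold in $C[0,1]$ for the diffusion $dX_t=b(X_t)dt+dW_t$, with $X_0=0$ and $b$ bounded and Borel.

### 3.2 Lower bounds on the mass to be discarded

**Theorem 3.1.** *Under (H0), there is a Borel function $\bar\rho:\mathcal F\to[0,1]$ with $\rho\le\bar\rho$ and*

$$\mathbb P(\bar\rho(X)\ge t)\le1-t\qquad(0\le t\le1). \tag{6}$$

*Every part $Q$ satisfying (H1a) at $x$ has $Q(\mathcal F)\le\rho(x)$. If (H2) also holds, then $\bar\rho(X)=0$ almost surely.*

On average, therefore, at least half of the law must be discarded before (H1a) can hold. For the diffusions of Remark 3.2, at almost every path, no part of the law satisfies it.

**Proof.** The proof rests on Lemmas 3.1–3.3 below. For $k\ge2$, let $T_k$ be the affine map of Lemma 3.1 with $d=k^2$, and put $a_k(z)=|T_kz|$. The set $\mathcal F_0$ on which all the $a_k$ are positive has full measure. For $x,z\in\mathcal F_0$ define

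$$c_k(x,z)=\frac{|\langle T_kx,T_kz\rangle|}{a_k(x)a_k(z)},\qquad G_x=\{z\in\mathcal F_0:c_k(x,z)\to0\},$$

and write $x\prec z$ if $a_k(x)/a_k(z)\to0$. These conditions are Borel in $(x,z)$, and $x\notin G_x$. Since $\sum_k\mathbb E\,c_k(X_1,X_2)^2<\infty$, the Borel set $\mathcal F_1=\{x\in\mathcal F_0:P(G_x)=1\}$ has full measure.

Let $x\in\mathcal F_1$, and let $z\ne z'$ be points of $G_x$ on one line through $x$. Then $z'=(1-t)x+tz$ with $t\neq1$. Each $T_k$ preserves this relation, so Lemma 3.2 gives $x\prec z$. Hence $\{z\in G_x:x\not\prec z\}$ is ordinary for $x$, and

$$\rho(x)\le\bar\rho(x):=P\{z:x\prec z\}.$$

Put $\bar\rho=1$ outside $\mathcal F_1$.

Let $\Psi_k$ be the distribution function of $a_k(X)$, and let

$$\rho_k(x)=P\{z:a_k(z)>a_k(x)\}=1-\Psi_k(a_k(x)).$$

Since $\mathbb P(\Psi_k(a_k(X))\le s)\le s$, we have $\mathbb P(\rho_k(X)>t)\le1-t$. Fatou's lemma gives $\bar\rho\le\liminf_k\rho_k$ on $\mathcal F_1$. A second application gives

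$$\mathbb P(\bar\rho(X)>t)\le\liminf_k\mathbb P(\rho_k(X)>t)\le1-t .$$

Taking limits from the left in $t$ proves (6).

Next, let $Q$ satisfy (H1a) at $x$, and let $O$ be ordinary for $x$. The set $O$ omits $x$ and meets each ray from $x$ at most once. By Lemma 3.3, $Q(O)=0$. Thus $Q(\mathcal F)\le1-P(O)$, and so $Q(\mathcal F)\le\rho(x)$.

Finally, assume (H2). For $z\in\mathcal F_0$, the set $V_z=\{x\in\mathcal F:a_k(x)/a_k(z)\to0\}$ is empty or a Borel affine subspace. Hence $P(V_z)=1$ on the set $A=\{z:P(V_z)>0\}$. Almost every pair $(z,z')\in A^2$ then satisfies both $z\prec z'$ and $z'\prec z$. No pair does, so $P(A)=0$. By Fubini's theorem, $\mathbb E\bar\rho(X)=\mathbb E P(V_X)=0$. □

**Lemma 3.1.** *Under (H0), for each $d\ge2$ there is a continuous affine map $T:\mathcal F\to\mathbb R^d$ such that $TX\ne0$ almost surely and*

$$\mathbb E\Big\langle\frac{TX_1}{|TX_1|},\frac{TX_2}{|TX_2|}\Big\rangle^2=\frac1d .$$

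*The map can also be chosen linear.*

**Lemma 3.2.** *Let $x\in\mathcal F_0$ and $z,z'\in G_x$. Suppose that $T_kz'=\alpha T_kx+\alpha'T_kz$ for all $k$, where $\alpha\ne0$ and $\alpha'$ do not depend on $k$. Then $x\prec z$.*

**Lemma 3.3.** *For a finite measure $Q$, define*

$$M_xQ(N)=\int\!\!\int_0^\infty\mathbf 1_N\big(x+t(z-x)\big)e^{-t}\,dt\,dQ(z).$$

*If a part $Q$ satisfies (H1a) at $x$, then $Q\ll M_xQ$.*

**Proof of Lemma 3.1.** This is the known change of coordinates of [12, 14, 19], and we include a proof for completeness. Let $(\ell_k)_{k\ge1}$ be linear functionals of norm one that separate points, and let $\ell_0=1$. With independent standard normal variables $\zeta_{ik}$, let $T^0$ be the random affine map with coordinates $\sum_{k\ge0}2^{-k}\zeta_{ik}\ell_k$, $i\le d$.

If $z_1,\dots,z_d$ are affinely independent, the rows of the matrix $(T^0z_1,\dots,T^0z_d)$ are independent nondegenerate Gaussian vectors. The matrix is then almost surely invertible. Under (H0), $X_1,\dots,X_d$ are almost surely affinely independent. By Fubini's theorem we can fix a realisation of $T^0$ for which $T^0X_1,\dots,T^0X_d$ are almost surely linearly independent. The law $\nu$ of $T^0X/|T^0X|$ then vanishes on every proper linear subspace. For a linear map, omit $\ell_0$ and use the linear independence of $X_1,\dots,X_d$.

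Consider $\Phi(A)=\int\log|A\theta|\,d\nu(\theta)$ on the matrices of determinant one. By compactness of the sphere, there is $\eta\in(0,1)$ such that $\nu\{|\langle\theta,e\rangle|<\eta\}\le1/(2d)$ for every unit vector $e$. Let $s\ge1$ be the largest singular value of $A$, with right singular vector $e$. Then $|A\theta|\ge s|\langle\theta,e\rangle|$ and $|A\theta|\ge s^{1-d}$, so

$$\Phi(A)\ge\log\eta+\tfrac12\log s .$$

Hence $\Phi$ attains its minimum at some $A$. Put $T=AT^0$ and $\vartheta=TX/|TX|$. Differentiating $\Phi(e^{tB}A)$ at $t=0$ gives $\mathbb E\langle B\vartheta,\vartheta\rangle=0$ for every $B$ of trace zero. Thus $\mathbb E\vartheta\vartheta^{\top}=I/d$, and the required expectation is $\operatorname{tr}(I/d^2)=1/d$. □

**Proof of Lemma 3.2.** Write $c=c_k(x,z)$ and $c'=c_k(x,z')$. Take the inner product of the relation with $T_kx/a_k(x)$. This gives

$$|\alpha|a_k(x)\le c'a_k(z')+|\alpha'|\,c\,a_k(z).$$

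Since $a_k(z')\le|\alpha|a_k(x)+|\alpha'|a_k(z)$, we obtain

$$|\alpha|(1-c')\,a_k(x)\le|\alpha'|(c+c')\,a_k(z). \tag{7}$$

Both $c$ and $c'$ tend to zero, so $a_k(x)/a_k(z)\to0$. □

**Proof of Lemma 3.3.** Suppose $M_xQ(N)=0$. Let $C$ be the set of $z$ for which $\{t>0:x+t(z-x)\in N\}$ is Lebesgue null. It is Borel, invariant under dilations about $x$, and of full $Q$-measure. For every $v$, the set $\{r>0:x-rv\in N\cap C\}$ is null. By Fubini's theorem there is $r>0$ with $\mu\{v:x-rv\in N\cap C\}=0$. Since $Q_{x,r}\ll\mu$, we get $Q(N)=Q(N\cap C)=0$. □

The next result concerns the whole of (H1).

**Theorem 3.2.** *Assume (H0). Let $E$ be a Borel set such that, at each $x\in E$, some part $Q^x$ satisfies (H1). Then, for $P$-almost every $x\in E$,*

$$Q^x(E)=0,\qquad\text{and hence}\qquad Q^x(\mathcal F)\le1-P(E).$$

*In particular, $P(E)<1$.*

**Proof.** Consider the Borel sets

$$A_k=\{x:\phi_x(h)\ge h^k\text{ for all }0<h<1/k\}.$$

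For $x\in E$, choose $s<1$ with $\int_{B(0,s)}g\,d\mu>0$. By (H1b), the ratio $Q^x(B(x,sr))/Q^x(B(x,r))$ has a positive limit as $r\to0$. Iterating gives a polynomial lower bound for $Q^x(B(x,h))$, and hence for $\phi_x(h)$. So $E\subset\bigcup_kA_k$.

For $h<1/k$, a $2h$-separated subset of $A_k$ has at most $h^{-k}$ points. Therefore $A_k$ has zero $(k+1)$-dimensional Hausdorff measure.

Let $E_{k,N}=\{x\in E:Q^x(A_k)\ge1/N\}$. For $x\in E_{k,N}$, put $B_x=A_k\cap\{dQ^x/dP>0\}$. Then $P(B_x)\ge1/N$, and $P|_{B_x}$ satisfies (H1a) at $x$.

Suppose that $E_{k,N}$ contains $(k+1)N+1$ affinely independent points. The measures of the corresponding sets $B_x$ add up to more than $k+1$. Some $k+2$ of these sets therefore have an intersection $B$ of positive measure. The part $P|_B$ satisfies (H1a) at $k+2$ affinely independent points and is carried by $A_k$. This contradicts Lemma 3.4 below.

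Thus each $E_{k,N}$ lies in a flat, which is null by (H0). Outside the union of these flats, $Q^x(A_k)=0$ for all $k$, and so $Q^x(E)=0$. □

**Lemma 3.4.** *If a part $Q$ satisfies (H1a) at affinely independent points $x_0,\dots,x_d$, then $Q$ vanishes on every Borel set of zero $d$-dimensional Hausdorff measure.*

**Proof of Lemma 3.4.** The operators $M_x$ preserve absolute continuity, so Lemma 3.3 gives $Q\ll M_{x_d}\cdots M_{x_0}Q$. Let $t_0,\dots,t_d$ be independent standard exponential variables, and put $p_i=t_i\cdots t_d$ and $p_{d+1}=1$. Then $M_{x_d}\cdots M_{x_0}\delta_z$ is the law of

$$z+\sum_{i=0}^d(p_{i+1}-p_i)(x_i-z).$$

The vector of coefficients is a diffeomorphic image of $(t_0,\dots,t_d)$, so it has a density on $\mathbb R^{d+1}$. The displayed variable therefore has a Lebesgue density on the affine hull of $z,x_0,\dots,x_d$, which has dimension at least $d$. Its law vanishes on the sets in question. Integrating in $z$ completes the proof. □

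**Corollary 3.1.** *Let $P$ be any Borel law on $\mathcal F$. Then $P$ satisfies (H1a) at $P$-almost every point if and only if $X$ has a Lebesgue density on a flat, possibly a single point.*

**Proof.** Suppose that the set $E$ of points where $P$ satisfies (H1a) has full measure. By (6) with $t=1$, (H0) fails, so some flat $V'$ has positive mass. If $x\notin V'$, each ray from $x$ meets $V'$ at most once. Then $M_xP(V')=0$, and $x\notin E$ by Lemma 3.3. Hence the affine hull $V$ of $E$ is a flat with $P(V)=1$. Lemma 3.4 with $d=\dim V$ gives the density. Conversely, if $X$ has a density on $V$ and $x\in V$, take for $\mu$ the Lebesgue measure on $V-x$. □

**Corollary 3.2.** *Assume (H0), and let $\beta(x)$ be the mass of the absolutely continuous component of $P$ with respect to its translate $P(\cdot-x)$. Then $\beta$ has a Borel majorant with values in $[0,1]$ that satisfies (6).*

**Proof.** Repeat the proof of Theorem 3.1 with linear maps $T_k$. For $x\in\mathcal F_1$, the component is carried by $G_x\cap(G_x+x)$. For $z$ in this set, Lemma 3.2 with $z'=z-x$ gives $x\prec z$. Hence $\beta\le\bar\rho$. □

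### 3.3 Sharpness

Let $\mathcal F$ be infinite-dimensional. It contains a normalised basic sequence $(e_k)_{k\ge1}$, whose coordinate functionals extend to $\mathcal F$ with $\sup_k\|e_k^*\|<\infty$. Put

$$J(\xi)=\sum_k4^{-k}\xi_ke_k,\qquad \xi_k(v)=4^ke_k^*(v).$$

Let $\zeta=(\zeta_k)$ be a sequence of independent standard normal variables. Let $S$ be standard exponential, $U$ uniform on $(0,1)$ and $\Theta$ uniform on $(-\frac12,\frac12)$, with $\zeta,S,U,\Theta$ independent. Define the curve $\pi(t)=J(t,t^2,t^3,\dots)$ for $|t|<\frac12$.

**Theorem 3.3.** *In every infinite-dimensional separable Banach space, the following two laws satisfy (H0).*

*(i) Let*

$$X=S\,J\big((2^{Uk}\zeta_k)_k\big). \tag{8}$$

*Almost surely, $\rho(X)=\beta(X)=1-U$, and a part of mass $1-U$ satisfies (H1a) at $X$ with positive densities. Thus Theorem 3.1 and Corollary 3.2 are sharp for all $t$ simultaneously.*

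*(ii) Let $0<p<1$, let $Q$ be the law of $\pi(\Theta)+SJ(\zeta)$, and let*

$$P=p\,\mathrm{Law}(\pi(\Theta))+(1-p)Q .$$

*The range $E$ of $\pi$ has $P(E)=p$, and the part $(1-p)Q$ satisfies (H1) at every point of $E$, with $\phi(r)=r^2$. Thus Theorem 3.2 is sharp for every $p$.*

**Proof.** For $u\in[0,1]$ and $\sigma>0$, let $\gamma_{u,\sigma}$ be the law of $\sigma J((2^{uk}\zeta_k)_k)$. Write

$$\langle x,v\rangle_u=\sum_k4^{-uk}\xi_k(x)\xi_k(v),\qquad |x|_u^2=\langle x,x\rangle_u .$$

We use the Cameron–Martin formula [5, Section 2.4]. If $x$ is in the range of $J$ and $|x|_u<\infty$, the translate of $\gamma_{u,\sigma}$ by $x$ has the density

$$\exp\Big(\frac{\langle x,v\rangle_u}{\sigma^2}-\frac{|x|_u^2}{2\sigma^2}\Big) \tag{9}$$

with respect to $\gamma_{u,\sigma}$. The translate is continuous in total variation as a function of $x$, for the norm $|\cdot|_u$.

Every translate of $\gamma_{u,\sigma}$ vanishes on flats. Distinct points of $\pi$ are affinely independent, by the Vandermonde determinant. This proves (H0) for both laws.

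(i) Consider a realisation $x$ with $U=u_0$ and $\zeta_k=O(k)$, which is almost surely the case. Then $|x|_u<\infty$ for all $u>u_0$. The part

$$Q^x=\int_{u_0}^1\!\int_0^\infty\gamma_{u,s}\,e^{-s}\,ds\,du$$

has mass $1-u_0$. By (9) it is equivalent to its translates by multiples of $x$. It is also symmetric, and equivalent to its dilates about $0$. Hence $Q^x_{x,r}$ is equivalent to $Q^x$ for every $r$, and (H1a) holds with $\mu=Q^x$.

It follows that $\rho(X)\ge1-U$ and $\beta(X)\ge1-U$. By (6), each has a majorant with mean at most $1/2=\mathbb E(1-U)$. Both inequalities are therefore almost surely equalities.

(ii) On $E$ we have $\xi_2=\xi_1^2$, so $Q(E)=0$ and $P(E)=p$. It suffices to verify the conditions of (H1) for $Q$. Let

$$\mu=\int_0^\infty\gamma_{0,\sigma}\,d\sigma,\qquad \sigma(v)^2=\lim_N\frac1N\sum_{k\le N}\xi_k(v)^2 .$$

We have $\sigma(v)=\sigma$ for $\gamma_{0,\sigma}$-almost every $v$. In particular, $\mu$ is $\sigma$-finite.

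Fix $x=\pi(t_0)$, and put

$$\Delta_r(\tau)=\frac{\pi(t_0+r\tau)-\pi(t_0)}r\quad\text{on}\quad I_r=\{\tau:|t_0+r\tau|<\tfrac12\}.$$

Substituting $\Theta=t_0+r\tau$ and $S=r\sigma$, and using (9), we find

$$w(r,x,v)=r^2e^{-r\sigma(v)}\int_{I_r}\exp\Big(-\frac{\langle\Delta_r(\tau),v\rangle_0}{\sigma(v)^2}-\frac{|\Delta_r(\tau)|_0^2}{2\sigma(v)^2}\Big)d\tau>0 . \tag{10}$$

The first coordinate of $\Delta_r(\tau)$ is $\tau$, and the $k$-th is at most $|\tau|k2^{1-k}$ in absolute value. Hence $\Delta_r(\tau)\to\Delta_0(\tau):=\tau\pi'(t_0)$ in the norm $|\cdot|_0$.

For $\mu$-almost every $v$ we have $\xi_k(v)=O(k)$ and $0<\sigma(v)<\infty$. The integrand in (10) is then at most $\exp\{(C(v)|\tau|-\tau^2/2)/\sigma(v)^2\}$. By dominated convergence, $w/r^2$ tends to a limit $g>0$, given by the same integral over $\mathbb R$ with $\Delta_0$ in place of $\Delta_r$. On the exceptional null set, put $w=r^2$ and $g=1$.

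It remains to prove convergence in $L^1$. We have

$$\int_{B(0,1)}\frac w{r^2}\,d\mu=\int_0^\infty\!\!\int_{I_r}e^{-r\sigma}\,\mathbb P\big(\|\Delta_r(\tau)+\sigma J(\zeta)\|<1\big)\,d\tau\,d\sigma .$$

The probability converges to its value at $r=0$, by continuity in total variation. Using only the first three coordinates, we bound it by

$$\mathbb P(|\tau+\sigma\zeta_1|\le C)\,\min(1,C/\sigma)^2,$$

which is integrable in $(\tau,\sigma)$. The integrals therefore converge to $\int_{B(0,1)}g\,d\mu$, which is finite and positive. Scheffé's lemma completes the proof. □

### 3.4 Minimax quadratic error

**Theorem 3.4.** *Assume (H3), and let $m\ge1$.*

*(i) If $P$ satisfies (H1) at $x$, then $R_{n,m}(x)\asymp\varepsilon_{n,m}(x)^2$ as $n\to\infty$.*

*(ii) If $\rho(x)=0$, then $R_{n,m}(x)\asymp\varepsilon_{n,1}(x)^2$ for all $n$, and the kernel estimator attains this order. The constants depend only on $y_0$ and the kernels. Under (H0) and (H2), this applies at $P$-almost every $x$.*

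*(iii) There are absolute constants $c,C>0$ such that, for the law (8), for $P$-almost every $x$ and all large $n$,*

$$e^{-Cm\sqrt{\log n}}\le R_{n,m}(x)\le e^{-cm\sqrt{\log n}} .$$

**Proof.** The lower bounds come from Lemma 3.5 and the upper bounds from Lemma 3.6.

(i) On $B(0,1)$, let $\Lambda$ have the $\mu$-density

$$\phi(r)\min_{1\le j\le m}\frac{w(jr,x,\cdot)}{\phi(jr)} .$$

Since $\phi$ is nondecreasing, $\Lambda\le P_{x,jr}$ for each $j$. By (H1b), both the mass $q$ of $\Lambda$ and $\phi_x(r)$ are asymptotic to $\phi(r)\int_{B(0,1)}g\,d\mu$.

Write $\varepsilon=\varepsilon_{n,m}$, which tends to zero because $\phi_x>0$. Take $r=(2\varepsilon)^{1/m}$ and $h_H=b_0\sqrt\varepsilon$. By maximality of $\varepsilon$, we have $n(2\varepsilon)^{5/2}\phi_x(r)>1$. The bound (12) is therefore $O(\varepsilon^2)$.

(ii) Write $\varepsilon=\varepsilon_{n,1}$, and take $h_K=2\varepsilon$ and $h_H=b_0\sqrt\varepsilon$. If $2\varepsilon\le1$, the same maximality argument shows that (11) is at most $C\varepsilon^2$. Otherwise this bound holds because $\widehat h$ is bounded. The last assertion follows from Theorem 3.1.

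(iii) Put $L=\sum_k2^{-k}|\zeta_k|$. Then $\|X\|\le SL$ and $\mathbb Ee^L<\infty$. Fix $x\neq0$ and $u_0$ as in the proof of Theorem 3.3(i).

For small $h$, the event $\{\|X-x\|<h,\ S\le\sqrt h\}$ forces $L\ge\|x\|/(2\sqrt h)$. Its probability is thus $O(e^{-\|x\|/(2\sqrt h)})$. Given $U$ and $S>\sqrt h$, the events

$$|e_k^*(X-x)|\le h\|e_k^*\|$$

are independent and have probability $O(4^k\sqrt h)$. For small $h$, this is at most $h^{1/8}$ whenever $4^k\le h^{-1/4}$. Multiplying over these $k$, we get $\phi_x(h)\le e^{-c_1\log^2(1/h)}$ for small $h$, with $c_1$ absolute. Hence $\varepsilon_{n,m}\ge e^{-m\sqrt{\log n/c_1}}$ for large $n$, which gives the lower bound.

For the upper bound, fix $u_1\in(u_0,1)$ and put $M=|x|_{u_1}$. Let $1\le j\le m$, $u\ge u_1$ and $1\le\sigma\le2$. Given $U=u$ and $S=j\sigma$, the law of $(x-X)/(jr)$ is the translate of $\gamma_{u,\sigma/r}$ by $x/(jr)$. Its density (9) is at least $e^{-M^2/2}$ on the set $\{\langle x,v\rangle_u\ge0\}$. Therefore every $P_{x,jr}$ is bounded below by

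$$\Lambda=e^{-2m-M^2/2}\int_{u_1}^1\!\int_1^2\gamma_{u,\sigma/r}\big(\,\cdot\,\cap B(0,1)\cap\{\langle x,v\rangle_u\ge0\}\big)\,d\sigma\,du .$$

By symmetry, the mass of $\Lambda$ satisfies $q\ge c(x,m)\,\mathbb P(L<r/2)$.

Let $N=\lceil\log_2(8/r)\rceil$. Require $|\zeta_k|<r/4$ for $k\le N$, and apply Markov's inequality to the rest of the series. This gives $\mathbb P(L<r/2)\ge\frac12(r/8)^N$. Thus $q\ge e^{-C_1\log^2(1/r)}$ for small $r$, with $C_1$ absolute.

Take $r=e^{-\sqrt{\log n/(2C_1)}}$ and $h_H=b_0n^{-1/10}$. Then $q\ge n^{-1/2}$, and (12) is $O(r^{2m}+n^{-2/5})$. This gives the upper bound. □

**Lemma 3.5.** *There is $c>0$, depending only on $y_0$, such that $R_{n,m}(x)\ge c\,\varepsilon_{n,m}(x)^2$ for all $P,x,n,m$. If $\rho(x)=0$, then $R_{n,m}(x)\ge c\,\varepsilon_{n,1}(x)^2$.*

**Lemma 3.6.** *Assume (H3). Over $\mathcal G_m(x)$, the quadratic error of the kernel estimator is at most*

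$$C\Big(h_K^2+h_H^4+\frac1{nh_H\phi_x(h_K)}\Big), \tag{11}$$

*where $C$ depends only on $y_0$ and the kernels. Suppose that $r\le1/m$ and that a measure $\Lambda$ on $B(0,1)$, of mass $q>0$, satisfies $\Lambda\le P_{x,jr}$ for $j=1,\dots,m$. Then*

$$R_{n,m}(x)\le C_m\Big(r^{2m}+h_H^4+\frac1{nh_Hq}\Big), \tag{12}$$

*where $C_m$ depends in addition on $m$.*

**Proof of Lemma 3.5.** Choose an even $C^2$ function $\psi$, supported on $[-1,1]$, with

$$\psi(0)>0,\qquad\int_0^1\psi=0,\qquad|\psi|\le\tfrac14,\qquad|\psi''|\le b_0^2 .$$

For $\varepsilon\in(0,1]$ and a Borel function $\chi:\mathcal F\to[-2,2]$ with $\chi(x)=\varepsilon$, compare

$$f_0=1\qquad\text{and}\qquad f_1(z,y)=1+\chi(z)\,\psi\Big(\frac{y-y_0}{b_0\sqrt\varepsilon}\Big).$$

Both are conditional densities with values in $[1/2,2]$, and $|\partial_y^2f_1(x,\cdot)|\le1$. Their hazards at $(x,y_0)$ differ by $\varepsilon\psi(0)/(1-y_0)$.

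The Kullback–Leibler divergence between the two samples is at most $n$ times the chi-square divergence for one observation. It is therefore at most $n\sqrt\varepsilon\,\mathbb E\chi(X)^2/16$. When this divergence is at most one, every test has an error probability of at least $1/(4e)$ under one of the two hypotheses [18, Theorem 2.2]. Hence $R_{n,m}(x)\ge c\varepsilon^2$ as soon as $f_1$ satisfies (4) and

$$n\sqrt\varepsilon\;\mathbb E\chi(X)^2\le16 . \tag{13}$$

For the first claim, take $\varepsilon=\varepsilon_{n,m}$ and $\chi(z)=(\varepsilon-\|z-x\|^m)_+$. Then (4) holds with $D_l=0$. Condition (13) follows from $\mathbb E\chi(X)^2\le\varepsilon^2\phi_x(\varepsilon^{1/m})$.

Now let $\rho(x)=0$ and $\varepsilon=\varepsilon_{n,1}$. Take ordinary sets $O_j$ with $P(O_j)\to1$, and associated sets $G_j$ of full measure. Then $O=(\bigcup_jO_j)\cap\bigcap_jG_j$ has full measure and meets each line through $x$ at most once.

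The continuous map $(t,z)\mapsto t(z-x)$ is thus injective on $(\mathbb R\setminus\{0\})\times O$. By the Lusin–Souslin theorem, its image and its inverse are Borel. On that image define

$$\kappa\big(t(z-x)\big)=t\min(\varepsilon,\|z-x\|),$$

and put $\kappa=0$ elsewhere. Then $\kappa$ is Borel, $\kappa(tv)=t\kappa(v)$ and $|\kappa(v)|\le\|v\|$.

Take $\chi(z)=\varepsilon-\kappa(z-x)$ on $B(x,1)$, and $\chi=0$ outside. Within this ball, $f_1$ is affine along each line through $x$. So (4) holds for every $m$, with zero remainder when $m\ge2$. On $O$ we have $\chi(z)=(\varepsilon-\|z-x\|)_+$, which gives (13). □

**Proof of Lemma 3.6.** The projections do not increase the errors, and the ratio is Lipschitz on their range. It therefore suffices to treat the projected versions of $\widehat f$ and $\widehat F$.

Given $X_i=z$, the two summands in (3), without their weights, have means

$$\int H'(t)f(z,y_0-h_Ht)\,dt\qquad\text{and}\qquad\int H'(t)F(z,y_0-h_Ht)\,dt .$$

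Their second moments are at most $C/h_H$. The bounds on $f$ and $\partial_y^2f(x,\cdot)$ also bound $\partial_yf(x,\cdot)$. By symmetry of $H'$, the two means at $z=x$ are within $Ch_H^2$ of $f(x,y_0)$ and $F(x,y_0)$.

Let $N$ be the number of $X_i$ in $B(x,h_K)$. By (5), the quadratic error of the kernel estimator, given the covariates, is at most

$$C\Big(h_K^2+h_H^4+\frac1{(N+1)h_H}\Big).$$

This also holds for $N=0$, because $\widehat h$ is bounded. Since $\mathbb E(N+1)^{-1}\le1/(n\phi_x(h_K))$, we get (11).

For (12) we use Richardson extrapolation over several bandwidths, an idea applied to functional data in [4]. We first reweight the observations so that all bandwidths see the same rescaled design. Put

$$W_j(z)=\frac{d\Lambda}{dP_{x,jr}}\Big(\frac{x-z}{jr}\Big)\in[0,1],\qquad W=\frac1q\sum_{j=1}^m(-1)^{j-1}\binom mjW_j .$$

Then $\mathbb EW_j(X)=q$ and

$$\mathbb E[W_j(X)f(X,y)]=\int f(x-jrv,y)\,d\Lambda(v).$$

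The sum $\sum_{j=1}^m(-1)^{j-1}\binom mjj^l$ equals $1$ for $l=0$ and $0$ for $1\le l<m$. Hence (4) gives

$$\big|\mathbb E[W(X)f(X,y)]-f(x,y)\big|\le2^m(mr)^m\qquad\text{for all }y .$$

Integrating in $y$ gives the same bound for $F$. By the Cauchy–Schwarz inequality, $\mathbb EW(X)^2\le4^m/q$. The weights $\omega_i=W(X_i)/n$ in (3) now yield (12). □

## 4 Remarks and commentary

1. By Theorem 3.1, the condition $\rho\ge\delta>0$ almost everywhere forces a flat of positive mass. This is a measure-theoretic counterpart of the theorems of [1, 8]. Those theorems cannot simply be applied to a sample, because under (H0) a sample contains no collinear triple. Example (8) shows that the condition cannot be weakened to $\rho>0$ almost everywhere.

2. The argument has a quantitative form for semi-norms of finite rank. Let $P$ be a law on $\mathbb R^d$ that vanishes on affine hyperplanes, and let $0<t<1$. Write $\mathrm{ov}(x)$ for the mass of $P_{x,r}\wedge P_{x,tr}$, which does not depend on $r$. Then
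$$\mathbb E\,\mathrm{ov}(X)\le\frac12+\frac2{d+1}\Big(\frac{1+t}{1-t}\Big)^2 .$$
To see this, apply the minimisation in Lemma 3.1 to $(1,X)\in\mathbb R^{d+1}$, and call the resulting affine map $T$. The overlap defines a measure on pairs $z$, $z'=(1-t)x+tz$, with both marginals at most $P$. By (7), either $|Tz|>|Tx|$ or $\max(c,c')\ge(1-t)/(1+t)$. The first case has mean mass at most $1/2$, and Markov's inequality bounds the second.

3. When $\phi_x(h)\asymp h^\gamma$, the rate of [2] is $n^{-4/(5+2\gamma)}$. Over $\mathcal G_m(x)$ it improves to exactly the order $n^{-4m/(5m+2\gamma)}$ under (H1), and does not improve when $\rho(x)=0$. Small ball probabilities do not distinguish the two cases. A normal law on a line satisfies (H1) at each point of the line, while the law of $\pi(\Theta)$ has $\rho=0$ at each point of the curve. Both have $\gamma=1$.

4. Theorem 3.4 has two restrictions. First, the estimators in (i) and (iii) use the law $P$, although the lower bounds hold whether or not it is known. Second, $\mathcal G_m(x)$ imposes smoothness only along lines, whereas [2] also assumes Hölder continuity and a continuous derivative near $x$. We do not claim (ii) for classes with uniform regularity across lines, such as the Fréchet classes of [3, 13]. Theorems 3.1–3.3 concern only the covariate law, so neither restriction applies to them.
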